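# The Duality Gap of MPC with State Constraints and Input Nonlinearity: a 7/2 Power Law in Storage Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine the order of the Lagrangian duality gap of a Model Predictive Control (MPC) problem for an energy store of capacity $C$, with a nonlinear input map and state bounds at every step. The stage data are independent and identically distributed, and satisfy regularity conditions. If the Hamiltonian has competing minimizers at prices near the charge-sustaining price, we prove that the long-run gap per step is almost surely of exact order $C^{-7/2}$. If it has none, the gap is exponentially small in $C$. The upper bounds are attained by a rounding algorithm, and the lower bound comes from rare switching decisions taken within a distance of order $\sqrt C$ from a state bound. We apply the result to hybrid vehicle models with engine switching and with smooth quadratic losses.

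## I. INTRODUCTION

A nonlinear input map makes a state-constrained MPC problem nonconvex. Real-time solvers nevertheless tend to rely on duality, through a costate, a multiplier update or a convex relaxation. The duality gap limits the accuracy that a dual bound can certify, and it vanishes exactly when some sequence of multipliers supports an optimal input.

This paper is motivated by the energy management problem for plug-in hybrid electric vehicles (PHEVs). East and Cannon [1] proposed an alternating direction method of multipliers (ADMM) that enforces bounds on the state of charge at every step, and tested it on problems with randomly drawn stage coefficients. Step ii) of their convergence proof takes the optimal input to minimize the unaugmented Lagrangian, which requires a zero duality gap. The gap is zero for monotone loss maps that admit a convex reformulation [2]. It need not be zero in general, or when the engine can be switched off [3], [4]. We ask how large it is for random stage data, and how it depends on the capacity $C$ of the battery, measured in units of the largest energy transfer in one step.

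Shapley–Folkman estimates [5], [6] charge a constant for each active coupling constraint; see [7] for a refinement for smooth problems. Sum-up rounding [8], combined with a tightening of the bounds, gives a gap of $O(1/C)$ per step. Randomness is known to help in static problems. Lueker [9] bounded the gap of a random knapsack problem with $n$ items by $O(\log^2 n/n)$, and [10], [11] extend this to several constraints, provided that these are far fewer than the variables. Two-stage programs are considered in [12]. Here, however, there are as many pairs of state bounds as inputs.

The convexified problem is better understood. Its costate is constant between contacts with the bounds [13], and it is analogous to the taut string of a Brownian path [14], [15], whose natural time scale is $C^2$. Treating each arc of that length as a random knapsack problem would suggest a gap per step of $C^{-4}$, up to logarithms. We show that this prediction is wrong and that the order is $C^{-7/2}$. To our knowledge, neither the upper nor the lower bound was previously known.

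Section II defines the problem, and Section III gives the rounding algorithm and the main theorem. Section IV applies the theorem to PHEV models, and Section V concludes. The proofs are in the appendix.

## II. PROBLEM DEFINITION

For a given $x_0\in(0,C)$, consider the problem

$$
\begin{aligned}
&\underset{u}{\text{minimize}}&&\sum_{k=0}^{N-1}g_k(u_k)\\
&\text{subject to}&&x_{k+1}=x_k+b_k(u_k),\quad 0\le x_{k+1}\le C,\quad u_k\in U_k,\quad k=0,\dots,N-1,
\end{aligned}\tag{1}
$$

with optimal value $J_N$. The stages $(U_k,g_k,b_k)$, $k\in\mathbb Z$, are independent and identically distributed, and their law does not depend on $C$. They are known when (1) is solved. Each $U_k$ is compact, $g_k$ and $b_k$ are continuous, $|b_k|\le1$, and $|g_k|$ is bounded by a constant.

*Relaxation:* Let $V_k=b_k(U_k)$ and

$$G_k(v)=\min\{g_k(u):u\in U_k,\ b_k(u)=v\},$$

with $G_k=\infty$ outside $V_k$. Then (1) minimizes $\sum_kG_k(v_k)$ subject to $x_{k+1}=x_k+v_k\in[0,C]$. Replacing $G_k$ by its convex envelope $\bar G_k$ gives the relaxed problem, with value $\bar J_N$. The two problems have the same Lagrangian dual, because $G_k$ and $\bar G_k$ have the same conjugate. Under Assumption 1 below the dual optimum is attained and equals $\bar J_N$, so the duality gap is

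$$\Gamma_N=J_N-\bar J_N .$$

*Prices:* For a price (costate value) $\lambda$, define the excess of the Hamiltonian over its minimum,

$$R_k(v,\lambda)=G_k(v)-\lambda v-\min_{v'}\{G_k(v')-\lambda v'\}.$$

Let $w_k^-(\lambda)$ and $w_k(\lambda)$ be the smallest and largest zeros of $R_k(\cdot,\lambda)$. These are monotone, in the sense that $w_k(\lambda)\le w_k^-(\lambda')$ for $\lambda<\lambda'$. We call $\lambda$ a *tie price* of stage $k$ if $w^-_k(\lambda)<w_k(\lambda)$. The mean rate of charging at price $\lambda$ is $\mu(\lambda)=\mathbb E\,w_k(\lambda)$.

**Assumption 1.** There are $\lambda_*\in\mathbb R$, $\eta\in(0,1]$ and $L\ge1$ such that, with $I=[\lambda_*-\eta,\lambda_*+\eta]$:

a) $\min V_k\le0\le\max V_k$ almost surely;

b) $\mu$ is $L$-Lipschitz on $I$, $\mu(\lambda_*)=0$, and the law of $w_k(\lambda_*)$ is not concentrated on any lattice $r\mathbb Z$;

c) the expected number of tie prices of a stage in any interval $I'\subseteq I$ is at most $L|I'|$;

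d) with positive probability a stage is *flexible*, meaning that it has no tie price in $I$ and

$$R_k(w_k(\lambda)+e,\lambda)\le Le^2\qquad\text{for all }\lambda\in I,\ |e|\le\eta. \tag{2}$$

Condition a) is necessary for (1) to remain feasible as $N\to\infty$. The number $\lambda_*$ is the charge-sustaining price. Condition d) says that the input can sometimes be modulated smoothly. For the lower bound we also need the nonconvexity to be present at prices near $\lambda_*$.

**Assumption 2.** For every sufficiently small $\delta>0$, with probability at least $\eta\delta$ there are $\theta$ and $a$ such that

$$|\theta-\lambda_*|\le\delta,\qquad [a-\eta,a+\eta]\subseteq[w_k^-(\theta),w_k(\theta)],\qquad R_k(v,\theta)\ge\eta\ \text{ for }|v-a|\le\eta .$$

Both assumptions persist when $\eta$ is reduced. The variable $w_k(\lambda_*)$ takes both signs, and $\mathbb E|w_k(\lambda)-w_k(\lambda_*)|=|\mu(\lambda)|$. We can therefore fix $\eta$ so small that the events $w_k(\lambda_*-\eta)>0$ and $w_k(\lambda_*+\eta)<0$ each have positive probability.

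## III. ROUNDING ALGORITHM

The input $v=0$ is admissible for the relaxed problem and satisfies the state bounds strictly. Hence any relaxed solution $(\bar x,\bar v)$ has prices $\lambda_0,\dots,\lambda_N$, with $\lambda_N=0$, such that

$$
\bar v_k\in[w_k^-(\lambda_k),w_k(\lambda_k)],\qquad
\lambda_k<\lambda_{k-1}\Rightarrow\bar x_k=0,\qquad
\lambda_k>\lambda_{k-1}\Rightarrow\bar x_k=C. \tag{3}
$$

Here $\lambda_k$ is the sum, over times after $k$, of the multipliers of the lower bounds minus those of the upper bounds. The algorithm takes any such $(\bar x,\bar v,\lambda)$ and chooses $v_k\in V_k$ in order of increasing $k$, while controlling the error $e_k=x_k-\bar x_k$.

Let $\nu=\lceil2/\eta\rceil$ and $m=\lfloor\sqrt C/4\rfloor$. Stage $k$ is *fractional* if $w_k^-(\lambda_k)<\bar v_k<w_k(\lambda_k)$. It is *regular* if $\lambda_k\in I$, $k+m\le N$, and at least $\nu$ of the stages $k,\dots,k+m-1$ are flexible. A *run* is a maximal interval of regular stages.

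*Safeguard:* At irregular stages we use

$$
v_k=\begin{cases}\max V_k&\text{if }x_k<1,\text{ or if }e_k<0\text{ and }x_k\le C-1,\\ \min V_k&\text{otherwise.}\end{cases}\tag{4}
$$

*Allowances:* A regular fractional stage $k$ is *low* if $\bar x_{k+1}\le C/2$, and *high* otherwise. Its *scale* $h$ is the smallest of $\sqrt C,2\sqrt C,4\sqrt C,\dots$ that is at least $\min\{\bar x_{k+1},C-\bar x_{k+1}\}$. Let $T$ be the first $j\le N-1-k$ for which

$$|w_{k+1}(\lambda_k)+\dots+w_{k+j}(\lambda_k)|\ge h/4, \tag{5}$$

with $T=N-1-k$ if there is none. The *window* of $k$ consists of the stages $k+1,\dots,k+T$, and $n_k$ is the number of flexible stages in it.

Stage $k$ opens an *allowance*. This is a function of time that equals $2$ at time $k+1$, falls by $2/n_k$ across each flexible stage of the window, and is constant across the other stages. It is zero before time $k+1$ and from time $k+T+1$ onwards. The allowance is *upward* if $k$ is low and *downward* if $k$ is high.

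*Start of a run:* Suppose that a run starts at time $s$ with $\bar x_s\le C/2$. We apply (4) until the first time $s'\ge s$ at which $e_{s'}\ge0$. We then open an upward allowance that equals $2$ at time $s'$ and falls by $2/\nu$ across each of the next $\nu$ flexible stages. If $\bar x_s>C/2$, we wait for $e_{s'}\le0$ and open a downward allowance instead.

*Remainder of a run:* Let $\overline e_k$ and $-\underline e_k$ be the largest values at time $k$ of the upward and downward allowances opened in this run from time $s'$ onwards (zero if there are none). We maintain

$$\underline e_k\le e_k\le\overline e_k \tag{6}$$

by the following rules.

1. At a fractional stage, choose $v_k\in\{w_k^-(\lambda_k),w_k(\lambda_k)\}$ so that (6) holds at time $k+1$.
2. At a flexible stage, choose $v_k$ so that $e_{k+1}$ is the projection of $e_k$ onto $[\underline e_{k+1},\overline e_{k+1}]$.
3. At any other stage, set $v_k=\bar v_k$.

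Rounding errors are thus directed away from the nearer bound and then removed gradually. Let $\hat J_N$ be the cost of the resulting input.

**Theorem 1.** *Under Assumption 1 there are constants $c,K,C_0>0$, depending only on the law of a stage, such that the following hold almost surely for each $C\ge C_0$ and $x_0\in(0,C)$.*

*i) The algorithm returns a feasible input, and*

$$\limsup_{N\to\infty}\frac{\Gamma_N}{N}\le\limsup_{N\to\infty}\frac{\hat J_N-\bar J_N}{N}\le KC^{-7/2}.$$

*ii) If Assumption 2 also holds, then*

$$\liminf_{N\to\infty}\frac{\Gamma_N}{N}\ge cC^{-7/2}.$$

*iii) If instead a stage almost surely has no tie price in $I$, then $\limsup_{N\to\infty}\Gamma_N/N\le Ke^{-cC}$.*

## IV. APPLICATION TO PHEV SUPERVISORY CONTROL

In the PHEV problem $x_k$ is the state of charge, $u_k$ is the engine power, $g_k$ is the fuel consumption, and $b_k$ depends on the power demand $d_k$.

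### A. Engine switching

Let $U_k=\{0\}\cup[\frac14,1]$ and $b_k(u)=u-d_k$, with

$$g_k(0)=0,\qquad g_k(u)=u^2+\alpha_ku+\tfrac14\quad(u>0).$$

Take $\alpha_k$ and $d_k$ independent and uniform on $[\frac12,\frac32]$ and $[0,\frac58]$ respectively. For $u>0$ we have

$$g_k(u)-\lambda u=(u-\tfrac12)^2+(\alpha_k+1-\lambda)u .$$

The only tie price is therefore $\alpha_k+1$, at which the engine jumps from $u=0$ to $u=\frac12$. For $\alpha_k+1<\lambda\le\frac52$ the minimizer is $u=(\lambda-\alpha_k)/2$. Hence

$$\mu(\lambda)=\tfrac14\bigl((\lambda-\tfrac12)^2-1\bigr)-\tfrac5{16}\qquad\text{on }[\tfrac32,\tfrac52],$$

and $\lambda_*=2$. With $\eta=\frac1{20}$, the stages with $\alpha_k\le\frac34$ are flexible, $w_k(2)$ has a density, and Assumption 2 holds with $a=\frac18-d_k$. The gap per step is of order $C^{-7/2}$.

### B. Smooth quadratic maps

In the PHEV model of [1], $U_k$ is an interval, $g_k$ is a convex quadratic and $b_k$ is a concave quadratic. If $g_k$ is strictly convex there are no positive tie prices. Part iii) then applies whenever Assumption 1 holds with $\lambda_*>0$.

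A negative price corresponds to a surplus of energy, and ties can then occur. Let $U_k=[-1,1]$, and with equal probabilities let

$$g_k=\tfrac12u^2-u,\quad b_k=u\qquad\text{or}\qquad g_k=-\tfrac12\alpha_ku,\quad b_k=\tfrac12u+\tfrac18(1-u^2)-d_k,$$

where $\alpha_k$ and $d_k$ are independent and uniform on $[\frac12,\frac32]$ and $[-\frac14,\frac14]$.

Near $\lambda=-1$, a stage of the first type is flexible, with $w_k(\lambda)=\lambda+1$. For the second type $g_k-\lambda b_k$ is strictly concave, and $w_k$ jumps from $-\frac12-d_k$ to $\frac12-d_k$ at $\theta=-\alpha_k$. At this price $R_k(b_k(u),\theta)=\alpha_k(1-u^2)/8$. Thus $\mu(\lambda)=\lambda+1$, and both assumptions hold with $\lambda_*=-1$, $\eta=\frac1{20}$ and $a=-d_k$. The reflection $x\mapsto C-x$ gives an example with convex $b_k$.

For these problems, almost surely, the Lagrangian has no saddle point once $N$ is large. Step ii) of the proof in [1] is therefore unavailable, although this does not imply that ADMM diverges. The particular test distribution of [1] lies outside Theorem 1, since its demand can exceed the engine limit, which violates Assumption 1a).

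### C. Variation of rounding cost with distance from the bounds

The exponent has the following informal explanation. Prices differ from $\lambda_*$ by order $1/C$. Fractional stages occur at a rate of order $C^{-2}$ and are spread over the range of states, so those within a distance $h$ of a bound occur at rate $h/C^3$.

At distance $h$ there are about $h^2$ steps in which to absorb a unit rounding error, at a cost of $h^{-2}$. Alternatively the error can be carried past the bound, at the cost $1/C$ of the price change there. Scale $h$ therefore contributes

$$\frac h{C^3}\min\Bigl\{\frac1{h^2},\frac1C\Bigr\}$$

per step. Typical fractional stages, with $h$ of order $C$, give $C^{-4}$. The largest contribution is $C^{-7/2}$, at $h=\sqrt C$.

### D. An engine without modulation

The next result shows that Assumption 1d) cannot be omitted from Theorem 1.

**Proposition 1.** *Let $U_k=\{0,1\}$, $g_k(u)=\alpha_ku$ and $b_k(u)=u-d_k$, with $\alpha_k,d_k$ independent and uniform on $[0,1]$. Then Assumptions 1a)–c) and 2 hold, but $\liminf_{N\to\infty}\mathbb E\,\Gamma_N/N\ge cC^{-3}$ for some $c>0$ and all large $C$.*

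## V. CONCLUSIONS

We have determined the order of the long-run duality gap for a class of random storage problems with nonlinear inputs. It is $C^{-7/2}$ per step when ties have positive density at the charge-sustaining price, and exponentially small when no ties occur near that price. One convex optimization followed by rounding achieves these orders. The analysis does not identify a leading constant, and it is restricted to a scalar state and independent stages. Correlated demand and switching costs are natural subjects for further work.

## APPENDIX

Throughout, $C$ is sufficiently large, and $c,K$ are positive constants that depend only on the law of a stage and may change between occurrences. By Assumption 1c), a fixed price in $I$ is almost surely not a tie price of any stage. By independence, almost surely no two stages share a tie price in $I$. We discard the corresponding null sets.

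### A. Optimality

We begin with the usual decomposition of the gap into reduced costs and slacks (compare [11]).

**Lemma 1.** *For any feasible $(x,v)$, with $e=x-\bar x$,*

$$\sum_{k=0}^{N-1}G_k(v_k)-\bar J_N=\sum_{k=0}^{N-1}R_k(v_k,\lambda_k)+\sum_{k=1}^N|\lambda_{k-1}-\lambda_k|\,|e_k|. \tag{7}$$

*Proof.* For any sequence $\pi$ with $\pi_N=0$, summation by parts shows that the left side equals

$$\sum_{k=0}^{N-1}\bigl[G_k(v_k)-\bar G_k(\bar v_k)-\pi_k(v_k-\bar v_k)\bigr]+\sum_{k=1}^N(\pi_{k-1}-\pi_k)e_k. \tag{8}$$

Take $\pi=\lambda$. By (3), $\bar G_k(\bar v_k)-\lambda_k\bar v_k=\min_v\{G_k(v)-\lambda_kv\}$, so the bracket equals $R_k(v_k,\lambda_k)$. Also by (3), $e_k\ge0$ where the price falls and $e_k\le0$ where it rises. ∎

Let $\tilde\lambda_k$ be the projection of $\lambda_k$ onto $I$, and let $N_{\rm irr}$ be the number of irregular stages. For a regular fractional stage $k$ with window length $T$, let $D_k=|\lambda_k-\tilde\lambda_{k+T}|$.

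**Lemma 2.** *The algorithm is well defined, its output is feasible, and*

$$\hat J_N-\bar J_N\le Km(N_{\rm irr}+1)+K\sum_{k\text{ regular, fractional}}\Bigl(\frac1{n_k}+D_k\Bigr). \tag{9}$$

*Moreover, $D_k=0$ unless the scale of $k$ is $\sqrt C$.*

*Proof.* The proof has four steps.

i) *Windows.* Let $k$ be low, with scale $h<C$ and price $\theta=\lambda_k$. Let $S_j$ be the sum in (5), so that $|S_j|\le h/4+1$ for $j\le T$. While $\bar x<C$ the price cannot rise, and so $\bar v_i\le w_i(\theta)$. By induction,

$$\bar x_{k+1+j}\le\bar x_{k+1}+S_j\le h':=\min\{2h,0.8C\},\qquad0\le j\le T, \tag{10}$$

and $\lambda_k\ge\dots\ge\lambda_{k+T}$.

If $h>\sqrt C$, then $\bar x_{k+1}+S_j>h/4-1>0$. No later stage has the tie price $\theta$, so the same induction gives $\bar x_{k+1+j}=\bar x_{k+1}+S_j$ and a constant price. Thus $D_k=0$. High stages are symmetric.

Since $T\ge m-1$ and stage $k$ is not flexible, we also have $n_k\ge\nu$. No allowance therefore falls by more than $\eta$ in one step.

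ii) *Safeguard.* Suppose that $x_k\in[0,C]$ and $|e_k|\le2$. In the first case of (4) we have $x_k\le x_{k+1}\le x_k+1\le C$ and $e_k\le e_{k+1}\le e_k+2$. Either $e_k<0$ or $x_{k+1}<2$, so $e_{k+1}\le2$. In the second case, $0\le x_k-1\le x_{k+1}\le x_k$ and $e_k-2\le e_{k+1}\le e_k$. Either $e_k\ge0$ or $x_{k+1}>C-2$, so $e_{k+1}\ge-2$. Thus (4) preserves feasibility and the bound $|e|\le2$.

Consider a run with $\bar x_s\le C/2$. During its first $m$ steps, (4) selects $\max V_k$ whenever $e_k<0$. This never decreases the error, and by (2) it increases it by at least $\eta$ at each flexible stage. Unless the run ends first, it follows that $s'\le s+m$. The initial allowance then expires by time $s+2m$, and until then $\bar x\le C/2+2m\le0.8C$. The case $\bar x_s>C/2$ is symmetric.

iii) *Feasibility.* The interval in (6) can shrink only across flexible stages, so rule 3 preserves (6). Rule 2 changes $\bar v_k$ by at most $\eta$, which is admissible by (2).

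At a low fractional stage, $\overline e_{k+1}=2$. If $w_k(\lambda_k)$ gives $e_{k+1}\le2$, it is a valid choice. Otherwise $w_k^-(\lambda_k)$ gives $0<e_{k+1}\le e_k$, since the two choices differ by at most $2$. High stages are symmetric.

By i) and ii), $\overline e_k>0$ implies $\bar x_k\le0.8C$, and $\underline e_k<0$ implies $\bar x_k\ge0.2C$. Hence (6) implies $x_k\in[0,C]$ and $|e_k|\le2$.

iv) *Cost.* Use (8) with $\pi_k=\tilde\lambda_k$ for $k<N$. Every term is bounded by $K$. The irregular stages, the first $2m+1$ stages of each run, and the terminal term therefore contribute at most $Km(N_{\rm irr}+1)$.

At any other stage $i$ the bracket equals $R_i(v_i,\lambda_i)$. This is zero unless $i$ is flexible. In that case it is at most $L\sum_k(2/n_k)^2$, where the sum is over those $k$ whose window contains $i$. Summing over $i$ gives at most $4L\sum_k1/n_k$.

At these stages, $e_i\ne0$ only if $i$ lies in a window. Prices are monotone on each window, so the remaining terms of (8) total at most $2\sum_kD_k$. ∎

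### B. Random walk estimates

From now on prices are quoted relative to $\lambda_*$, so that $I=[-\eta,\eta]$ and $\mu(0)=0$.

Consider a flexible stage and prices $\lambda<\lambda'$ in $I$. Comparing $w_k(\lambda')$ with $w_k(\lambda)+e$ at the price $\lambda'$, and using (2), gives

$$(\lambda'-\lambda)\bigl(w_k(\lambda')-w_k(\lambda)\bigr)\ge(\lambda'-\lambda)e-Le^2 .$$

The choice $e=(\lambda'-\lambda)/(2L)$ yields $w_k(\lambda')-w_k(\lambda)\ge(\lambda'-\lambda)/(4L)$. Every stage is monotone, so

$$c\le\mu(\lambda)/\lambda\le L\qquad\text{for }\lambda\in I\setminus\{0\}. \tag{11}$$

For $\lambda\in I$, the *forward* and *backward walks* from level $x$ at time $t$ are

$$x+\sum_{i=0}^{j-1}w_{t+i}(\lambda)\qquad\text{and}\qquad x-\sum_{i=1}^{j}w_{t-i}(\lambda),\qquad j\ge0 .$$

A walk *succeeds* if it enters $[C,\infty)$ before $(-\infty,0)$. Success is monotone in $x$. Let $Y_t(\lambda)$ and $X_t(\lambda)$, both in $[0,C]$, be the infima of the levels from which the forward and backward walks succeed. Thresholds of this kind underlie Siegmund's duality between absorbed and reflected walks [16]. Note that $Y_t$ depends only on the stages $i\ge t$, and $X_t$ only on the stages $i<t$.

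A *surge* is an interval of stages over which $\sum_iw_i(-\eta)>C$. No walk can remain in $[0,C)$ throughout a surge. Stage $k$ is *interior* if each of $\{0,\dots,k-1\}$ and $\{k+1,\dots,N-1\}$ contains two disjoint surges. Surges of some fixed length have positive probability, so almost surely all but $o(N)$ stages are interior.

**Lemma 3.** *Let $\lambda\in I$ and $1\le t<N$. If $\{t,\dots,N-1\}$ contains a surge and no stage with tie price $\lambda$, then*

$$\lambda_{t-1}\le\lambda\ \Rightarrow\ \bar x_t\ge Y_t(\lambda),\qquad\lambda_{t-1}\ge\lambda\ \Rightarrow\ \bar x_t\le Y_t(\lambda).$$

*If the same is true of $\{0,\dots,t-1\}$, then*

$$\lambda_t\ge\lambda\ \Rightarrow\ \bar x_t\ge X_t(\lambda),\qquad\lambda_t\le\lambda\ \Rightarrow\ \bar x_t\le X_t(\lambda).$$

*Proof.* The surge ensures that the forward walk leaves $[0,C)$ by time $N$.

Let $\lambda_{t-1}\le\lambda$ and start the walk at $\bar x_t$. While it lies in $[\bar x_i,C)$, we have $\bar x_i<C$, so the price does not rise and $\bar v_i\le w_i(\lambda)$. The next position is therefore at least $\bar x_{i+1}\ge0$, and the walk succeeds.

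Now let $\lambda_{t-1}\ge\lambda$ and start the walk strictly below $\bar x_t$. While it lies in $[0,\bar x_i)$, the price does not fall and $\bar v_i\ge w_i(\lambda)$. The next position is less than $\bar x_{i+1}\le C$, and the walk fails.

The statements for $X_t$ follow by reversing time and changing the signs of inputs and prices. ∎

**Lemma 4.** *There is $c_0>0$ such that the following hold with $\varphi(z)=1+z$ for $z\ge0$ and $\varphi(z)=e^{c_0z}$ for $z<0$.*

*a) For $\lambda\in I$ and $0\le x\le0.8C$,*

$$\mathbb P\bigl(Y_t(\lambda)\in[x,x+1]\bigr)\le\frac{K\varphi(C\lambda)}C,\qquad\mathbb P\bigl(X_t(\lambda)\in[x,x+1]\bigr)\le\frac{K\varphi(-C\lambda)}C .$$

*b) For $|\lambda|\le2/C$ and $0\le x\le C$, both $\mathbb P(Y_t(\lambda)\le x)$ and $\mathbb P(X_t(\lambda)\le x)$ are at least $cx/C$.*

*Proof.* We treat $Y$; the proof for $X$ is the same with the increments negated. The increment $\xi=w_t(\lambda)$ satisfies $|\xi|\le1$ and $\mathbb P(\pm\xi\ge c)\ge c$, uniformly on $I$.

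For $\lambda\neq0$, let $\gamma$ be the nonzero root of $\mathbb Ee^{\gamma\xi}=1$. Then $|\gamma|\le K$. Taylor's formula gives $0=\mu(\lambda)+\gamma\,\mathbb E[\xi^2\chi]$ for a random variable $\chi$ with $c\le\chi\le K$. By (11), it follows that $c\le-\gamma/\lambda\le K$. For $\lambda=0$ put $\gamma=0$.

The function $\psi(x)=\int_0^xe^{\gamma y}dy$ turns the walk into a martingale. By optional stopping, the probability $p(x)$ of success from $x$ satisfies

$$\frac{\psi(x)}{\psi(C+1)}\le p(x)\le\frac{\psi(x)-\psi(-1)}{\psi(C)},\qquad-1\le x\le C .$$

The left inequality proves b). The probability in a) is at most

$$p(x+2)-p(x-1)\le K\,\frac{1+e^{\gamma x}}{\psi(C)}+K\,\frac{\psi(x)e^{\gamma C}}{\psi(C)^2}.$$

If $\gamma\le0$, then $\psi(x)\le\psi(C)$ and $\psi(C)\ge cC/(1+C|\gamma|)$, which gives the bound $K(1+C|\gamma|)/C$. If $\gamma>0$, then $\psi(x)\le Ce^{0.8\gamma C}$ and $\psi(C)\ge\frac C{20}e^{0.95\gamma C}$, which gives $Ke^{-0.1\gamma C}/C$. ∎

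### C. Upper bounds

*Proof of Theorem 1, parts i) and iii).* We bound the terms of (9) by stationary functions of the stage data and apply the ergodic theorem. For fixed $C$, the stages that are not interior contribute $o(N)$ to (9), so we may ignore them.

i) *Irregular stages.* If $k$ is interior and $\lambda_k>\eta$, Lemma 3 gives

$$X_k(\eta)\le\bar x_k\le\bar x_{k+1}+1\le Y_{k+1}(\eta)+1 .$$

Hence $X_k(\eta)<C/2$ or $Y_{k+1}(\eta)\ge C/2-1$. In either case a walk with drift of magnitude $\mu(\eta)$ moves at least $C/2-2$ against its drift. By Hoeffding's inequality and a union bound, this has probability at most $Ke^{-cC}$. The case $\lambda_k<-\eta$ is symmetric.

The probability that $m$ given stages include fewer than $\nu$ flexible ones is at most $Ke^{-cm}$. Therefore, almost surely,

$$\limsup_{N\to\infty}N_{\rm irr}/N\le Ke^{-cm}. \tag{12}$$

If there are no tie prices in $I$, there are no regular fractional stages. Lemma 2 and (12) then remain valid with $m=\lfloor C/10\rfloor$, which proves part iii).

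ii) *A stationary bound for fractional stages.* By the symmetry $(x,v,\lambda)\mapsto(C-x,-v,-\lambda)$, it suffices to consider low stages. For $\theta\in I$ and a scale $h<C$, let $T(\theta,h)$ be the first $j$ satisfying (5) at the price $\theta$, without truncation at the horizon. Let $n(\theta,h)$ be the number of flexible stages in the corresponding window, and put $t(\theta,h)=k+T(\theta,h)+1$. With $h'$ as in (10), define

$$
H_k(\theta)=\sum_h\frac{\mathbf 1\{Y_{t(\theta,h)}(\theta)\le h'\}}{\max\{1,n(\theta,h)\}}+\int_{-\eta}^\theta\mathbf 1\{Y_{t(\theta,\sqrt C)}(\lambda)\le2\sqrt C\}\,d\lambda ,
$$

$$
Z_k=\sum_\theta\mathbf 1\bigl\{|X_k(\theta)-Y_{k+1}(\theta)|\le1,\ Y_{k+1}(\theta)\le C/2\bigr\}\,H_k(\theta),
$$

where the last sum is over the tie prices of stage $k$ in $I$. The sequence $Z_k$ is stationary and ergodic, and does not depend on $N$.

Let $k$ be interior, regular, fractional and low, with $\lambda_k=\theta$. Lemma 3 gives $\bar x_k=X_k(\theta)$ and $\bar x_{k+1}=Y_{k+1}(\theta)$, so the indicator in $Z_k$ equals one.

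The partial sums over the window vary by less than $C$, so the window contains no surge. It is therefore not truncated, and a surge follows it within the horizon. Lemma 3 and (10) now give $Y_{k+T+1}(\lambda)\le h'$ for $\lambda=\theta$, and for all but countably many $\lambda\in[\tilde\lambda_{k+T},\theta]$. Since $D_k=0$ when $h>\sqrt C$, we obtain

$$1/n_k+D_k\le Z_k .$$

iii) *Length of a window.* Fix $\theta$ and $h$. Let $T'$ be the first time at which the centred partial sums of $w_{k+i}(\theta)$ reach $h/8$ in modulus. Hoeffding's maximal inequality gives

$$\mathbb E\frac1{T'}=\sum_{j\ge1}\frac{\mathbb P(T'\le j)}{j(j+1)}\le\sum_{j\ge1}\frac{2e^{-h^2/(128j)}}{j^2}\le\frac K{h^2}.$$

We also have $1/T\le1/T'+8|\mu(\theta)|/h$ and $T\ge h/4$.

Outside an event of probability $Ke^{-ch}$, at least $cj$ of the stages $k+1,\dots,k+j$ are flexible, simultaneously for all $j\ge h/4$. Using $h<C$, we conclude that

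$$\mathbb E\frac1{\max\{1,n(\theta,h)\}}\le\frac{K(1+C|\theta|)}{h^2}. \tag{13}$$

iv) *The mean of $Z_k$.* For fixed $\theta$, $T(\theta,h)$ is a stopping time. The stages from $t(\theta,h)$ onwards are thus independent of the window and have their original law. Summing Lemma 4a) over unit intervals gives

$$\mathbb P\bigl(Y_{t(\theta,h)}(\lambda)\le h'\bigr)\le Kh\varphi(C\lambda)/C .$$

Let $\Phi(z)=\int_{-\infty}^z\varphi$. By (13) and $\sum_h1/h\le2/\sqrt C$,

$$\mathbb EH_k(\theta)\le KC^{-3/2}\bigl[(1+C|\theta|)\varphi(C\theta)+\Phi(C\theta)\bigr].$$

Now condition on stage $k$, which fixes its tie prices. For each of these, $X_k(\theta)$ is independent of the pair $(Y_{k+1}(\theta),H_k(\theta))$. Given this pair, the indicator in $Z_k$ has mean at most $K\varphi(-C\theta)/C$, by Lemma 4a). Assumption 1c) and the substitution $z=C\theta$ therefore give

$$\mathbb EZ_k\le KC^{-7/2}\int_{-\infty}^\infty\varphi(-z)\bigl[(1+|z|)\varphi(z)+\Phi(z)\bigr]dz .$$

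The integrand decays exponentially in both directions, so $\mathbb EZ_k\le KC^{-7/2}$. By (9), (12) and the ergodic theorem,

$$\limsup_{N\to\infty}\frac{\hat J_N-\bar J_N}N\le K\sqrt C\,e^{-c\sqrt C}+KC^{-7/2},$$

which proves part i). ∎

### D. Lower bounds

We construct a local configuration that has probability at least $cC^{-5/2}$ and forces every feasible input to lose at least $c/C$.

Put $\delta=1/C$, $\sigma=\eta/100$ and $\ell=\lfloor\varepsilon C\rfloor$, where the constant $\varepsilon\le\frac1{10}$ is chosen in Lemma 5. For a stage $k$ define

$$S_j^\pm=\pm\sum_{i=1}^jw_{k\pm i}(0),\qquad M^\pm=-\min_{0\le j\le\ell}S_j^\pm .$$

Let $\mathcal E_k$ be the event that the following four conditions hold.

- **(E1)** Stage $k$ has a pair $(\theta,a)$ as in Assumption 2, with $|\theta|\le\delta$. We select one such pair as a function of the stage.
- **(E2)** For each sign, $\sum_{i=1}^\ell\bigl(w_{k\pm i}(3\delta)-w_{k\pm i}(-3\delta)\bigr)\le\sigma$.
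- **(E3)** $S_\ell^+\ge2\sqrt\ell$, $S_\ell^-\ge2\sqrt\ell$, and $|M^+-M^--a|\le\sigma$.
- **(E4)** $Y_{k+\ell+1}(-2\delta)\le\sqrt\ell$ and $X_{k-\ell}(2\delta)\le\sqrt\ell$.

We use three classical facts about a random walk whose increments are bounded, have mean zero, and are not concentrated on a lattice $r\mathbb Z$.

- The overshoot below the level $-y$ converges in law as $y\to\infty$, to a distribution with a positive density near zero [17, Ch. VIII].
- The first $n$ partial sums are all nonnegative with probability at least $c/\sqrt n$ [18, Ch. XII].
- Two events that are increasing in the increments are nonnegatively correlated (Harris's inequality [19]).

**Lemma 5.** *If $\varepsilon$ is a sufficiently small constant, then $\mathbb P(\mathcal E_k)\ge cC^{-5/2}$.*

*Proof.* We first show that there are $y_0,c_1,c_2>0$, independent of $\varepsilon$, such that for large $\ell$

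$$\mathbb P\bigl(M^\pm\in[y,y+\sigma],\ S_\ell^\pm\ge2\sqrt\ell\bigr)\ge\frac{c_2}{\sqrt\ell},\qquad y_0\le y\le c_1\sqrt\ell. \tag{14}$$

Let $\tau$ be the first time at which $S^\pm_j<-y$. By the first fact, there is $c_3>0$ such that $S_\tau^\pm\ge-y-\sigma$ with probability at least $2c_3$, for all $y\ge y_0$. By Donsker's theorem we can choose $c_1\le\frac12$ so that $\mathbb P(\tau>\ell/2)\le c_3$ for large $\ell$.

Given $\tau\le\ell/2$, the remaining $\ell-\tau$ increments have nonnegative partial sums with probability at least $c/\sqrt\ell$. By the central limit theorem, their total is at least $3\sqrt\ell$ with probability at least $c$. Harris's inequality now proves (14).

Condition on a stage $k$ satisfying (E1), and note that $|a|\le1$. For each integer $y\in[y_0+1,c_1\sqrt\ell-1]$, let $\mathcal A_y^-$ be the event in (14) for $S^-$ at level $y$. Let $\mathcal A_y^+$ be the event for $S^+$ at level $y+a$. For each sign, these events are disjoint.

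By Markov's inequality, each half of (E2) fails with probability at most $6L\varepsilon/\sigma$. For each sign, imposing the corresponding half therefore reduces the probability of $\mathcal A^\pm_y$ below $c_2/(2\sqrt\ell)$ for at most $12L\varepsilon\sqrt\ell/(\sigma c_2)$ values of $y$. Choose $\varepsilon$ so small that at least $c_1\sqrt\ell/4$ values of $y$ avoid this for both signs.

The two sides of stage $k$ are independent, and $\mathcal A_y^-\cap\mathcal A_y^+$ implies (E3). Hence (E2) and (E3) hold together with conditional probability at least $c_1c_2^2/(16\sqrt\ell)$.

The two events in (E4) are independent of each other and of the stages $k-\ell,\dots,k+\ell$. By Lemma 4b), each has probability at least $c\sqrt\ell/C$. Thus

$$\mathbb P(\mathcal E_k)\ge\eta\delta\cdot\frac c{\sqrt\ell}\cdot\frac{\ell}{C^2}\ge cC^{-5/2}.\qquad∎$$

Call $k$ *marked* if $\mathcal E_k$ occurs and the stages $k-\ell$ and $k+\ell$ are interior.

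**Lemma 6.** *If $k$ is marked, then for every feasible input the terms on the right of (7) with indices in $[k-\ell,k+\ell]$ total at least $\eta/(7C)$. Distinct marked stages are more than $2\ell$ apart.*

*Proof.* We first locate the relaxed solution, and then bound the cost of leaving it.

i) *Prices on either side.* Suppose that $\lambda_{k+i}\ge-2\delta$ for all $1\le i\le\ell$. Then (E2)–(E4) give

$$\bar x_{k+\ell+1}\ge S_\ell^+-\sigma>Y_{k+\ell+1}(-2\delta),$$

contrary to Lemma 3. There is therefore a least $q\in[1,\ell]$ with $\lambda_{k+q}<-2\delta$. In the same way, there is a least $q'\in[1,\ell]$ with $\lambda_{k-q'}>2\delta$.

ii) *Stage $k$ is fractional.* Suppose that $\lambda_k\ge-2\delta$. The price then falls at time $k+q$, so

$$0=\bar x_{k+q}\ge\bar x_{k+1}+S^+_{q-1}-\sigma .$$

Thus $\bar x_{k+1}\le M^++\sigma\le\ell+1$. It follows that $\bar x_t<C$ for all times $t$ in the horizon with $|t-k|\le2\ell$, and the prices are nonincreasing over this range.

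In particular $\lambda_{k-i}\ge-2\delta$ for $1\le i\le\ell$. Therefore $0\le\bar x_{k-j}\le\bar x_k+S_j^-+\sigma$ for $0\le j\le\ell$, which gives $\bar x_k\ge M^--\sigma$. By (E3),

$$\bar v_k\le a+3\sigma<w_k(\theta),$$

and so $\lambda_k\le\theta$.

Reversing time in this argument shows that $\lambda_k\le2\delta$ implies $\bar v_k\ge a-3\sigma>w_k^-(\theta)$, and hence $\lambda_k\ge\theta$. At least one of the two hypotheses holds, and the conclusion of each implies the other hypothesis. Consequently

$$\lambda_k=\theta,\qquad|\bar v_k-a|\le3\sigma .$$

iii) *Cost.* If $|v_k-a|\le\eta$, then $R_k(v_k,\lambda_k)\ge\eta$ and the claim holds. Otherwise $|e_{k+1}-e_k|\ge\eta-3\sigma$, so one of $|e_{k+1}|$ and $|e_k|$ is at least $\eta/3$. We treat the first case; the second is its time reversal, with $q'$ in place of $q$.

If $|e_{k+i}|\ge\eta/6$ for all $1\le i\le q$, the slack terms in (7) total at least $(\lambda_k-\lambda_{k+q})\eta/6\ge\delta\eta/6$.

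If not, then $\sum_{i=k+1}^{k+q-1}|v_i-\bar v_i|\ge\eta/6$. For these stages $|\lambda_i|\le2\delta$. The optimality of $w_i(\pm3\delta)$ at the prices $\pm3\delta$ gives

$$R_i(v,\lambda_i)\ge\delta\,\operatorname{dist}\bigl(v,[w_i(-3\delta),w_i(3\delta)]\bigr).$$

The intervals on the right contain $\bar v_i$, and by (E2) their total length is at most $\sigma$. The terms $R_i(v_i,\lambda_i)$ therefore total at least $\delta(\eta/6-\sigma)\ge\delta\eta/7$.

iv) *Separation.* Let $k'>k$ also be marked. Its response $w_{k'}$ jumps by at least $2\eta$ at a price in $[-\delta,\delta]$, so (E2) excludes $k'\le k+\ell$. If $k+\ell<k'\le k+2\ell$, the monotonicity found in ii) gives $\lambda_{k'}\le\lambda_{k+q}<-2\delta$. This contradicts ii) applied to $k'$. ∎

*Proof of Theorem 1, part ii).* By the ergodic theorem, the number of marked stages is almost surely $(\mathbb P(\mathcal E_0)+o(1))N$. All terms on the right of (7) are nonnegative, and the index intervals in Lemma 6 are disjoint. Applying (7) to an optimal input for (1), we obtain

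$$\liminf_{N\to\infty}\frac{\Gamma_N}N\ge\frac{\eta}{7C}\,\mathbb P(\mathcal E_0)\ge cC^{-7/2}.\qquad∎$$

*Proof of Proposition 1.* Here $\lambda_*=\frac12$. In relative prices,

$$w_k(\lambda)=\mathbf 1\{\alpha_k\le\tfrac12+\lambda\}-d_k,\qquad\mu(\lambda)=\lambda .$$

The stated assumptions hold with $\eta=\frac14$ and $a=\frac12-d_k$. Lemmas 3 and 4 use Assumption 1d) only through (11), so they still apply.

Consider the four independent events

$$w_k(-\delta)\ge\tfrac12,\qquad Y_{k+1}(-\delta)\le\tfrac14,\qquad w_{k-1}(\delta)\le-\tfrac12,\qquad X_{k-1}(\delta)\le\tfrac14 .$$

By Lemma 4b), their intersection $\mathcal F_k$ has probability at least $c/C^2$.

Suppose that $\mathcal F_k$ occurs and that $k-1$ and $k$ are interior. If $\lambda_k\ge-\delta$, then $\bar x_{k+1}\ge\frac12>Y_{k+1}(-\delta)$, contrary to Lemma 3. Thus $\lambda_k<-\delta$, and similarly $\lambda_{k-1}>\delta$. Hence $\bar x_k=0$, and the $k$th slack term in (7) is at least $2\delta x_k$.

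Every feasible $x_k$ is at least the fractional part of $x_0-d_0-\dots-d_{k-1}$. Since $d_0$ is uniform, this fractional part is uniform on $[0,1)$ and independent of the stages $1,2,\dots$. As $k\to\infty$, the event $\mathcal F_k$ is determined by those stages apart from a set of probability $o(1)$. The probability that $k-1$ or $k$ is not interior also tends to zero as $\min\{k,N-k\}\to\infty$. Taking expectations in (7) gives $\liminf_N\mathbb E\,\Gamma_N/N\ge\delta\,\mathbb P(\mathcal F_0)\ge cC^{-3}$. ∎
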